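# Near-Optimal Dimension for Top-k Retrieval with Binary Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study embedding-based retrieval when each document is stored as a vector of bits and each query is a real vector. We show that $n$ documents can be embedded in $\{0,1\}^d$ with
$$d=O\left(\frac{k\log n}{\log k}\,(\log\log k)^7\right)$$
so that every set of at most $k$ documents is the top-scoring set of some query. The best previous bound was $O(k\log(n/k))$, and counting shows that $d=\Omega(k\log n/\log k)$ is necessary.

When only $M$ prescribed sets have to be retrieved, dimension
$$O\left(\frac{k\log n}{\log k}+(\log\log k)^7\log M\right)$$
suffices. This is optimal up to a constant factor when $n\ge k^2$ and $n\le M\le n^{k/(\log k\,(\log\log k)^7)}$.

## 1 Introduction

A retrieval system represents $n$ documents by vectors $a_1,\dots,a_n\in\mathbb R^d$. Given a query vector $w\in\mathbb R^d$, it returns the documents with the largest scores $\langle w,a_i\rangle$. A set $S$ of documents is *retrievable* if, for some $w$ and some threshold $\theta$,
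$$\langle w,a_i\rangle>\theta>\langle w,a_j\rangle\qquad\text{for all } i\in S,\ j\notin S.$$
The embedding is *binary* if every $a_i$ lies in $\{0,1\}^d$, so that $d$ is the number of bits stored per document. We ask for the least dimension of a binary embedding in which all sets of size at most $k$ are retrievable. We also ask this for a prescribed family of $M$ such sets, that is, for a given relevance matrix.

The model with real coordinates was studied by Weller et al. [22]. There the answer is $\Theta(k)$, by placing the documents on the moment curve [1, 21]. The same geometry gives narrow output layers for sparse multi-label classification [10]. These constructions depend on high precision, and Wang et al. [21] list finite precision among the obstacles that remain. Bangachev et al. [2] considered embeddings of the largest possible margin, which tolerate coarse quantization. They closed a gap of a factor $\log k$ by proving that such embeddings need dimension $\Theta(k\log(n/k))$.

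Binary embeddings have a gap of the same size. Counting (Lemma 1) gives
$$d=\Omega\left(\frac{k\log n}{\log k}\right).$$
Random binary vectors give
$$d=O\left(k\log\frac nk\right),$$
because their convex hull is $k$-neighborly: every $k$ of its vertices span a face [20]. See [14] for the faces of random 0/1-polytopes, and [8, 15, 16] for the connection with nonnegative compressed sensing. For centrally symmetric polytopes the order $k\log(n/k)$ cannot be improved, even with real coordinates [18]. We know of no earlier binary construction that improves on it.

We show that for binary embeddings the counting bound is the right one, up to a power of $\log\log k$. For prescribed families of up to $n^{k/(\log k\,(\log\log k)^7)}$ sets it is right up to a constant.

| | Lower bound | Previous upper bound | This paper |
|---|---|---|---|
| Real, all sets | $k$ | $k$ [1, 21] | |
| Real, all sets, largest margin | $k\log n$ [2] | $k\log n$ [2] | |
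| Binary, all sets | $k\log n/\log k$ | $k\log n$ [20] | $(k\log n/\log k)(\log\log k)^7$ |
| Binary, $M$ prescribed sets | $k\log n/\log k$ | $k\log n$ [20] | $k\log n/\log k$ |

*Figure 1: Order of the dimension for $n\ge k^2$. The last row is for the worst family with $n\le M\le n^{k/(\log k\,(\log\log k)^7)}$.*

For $n=\mathrm{poly}(k)$, for example, the storage falls from $O(k\log k)$ to $O(k(\log\log k)^7)$ bits per document. The lower bound also holds for integer coordinates of $O(\log k)$ bits, so such coordinates save almost no dimension over single bits. In the same dimension, the construction gives $k$-neighborly 0/1-polytopes with $n$ vertices. It also gives 0/1 measurements from which linear programming recovers every nonnegative $k$-sparse real vector.

We do not remove the factor $(\log\log k)^7$ for the family of all sets. The results are asymptotic existence theorems with large constants. By [2], any embedding of dimension $o(k\log(n/k))$ must give up the largest margin. High-precision queries are also needed: with $O(1)$ bits per query coordinate there are only $2^{O(d)}$ rankings, which forces $d=\Omega(k\log(n/k))$.

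Section 2 contains the lower bound, a linear-algebraic form of the problem and the tools we use. Section 3 contains the constructions.

## 2 Preliminaries

Logarithms are to base 2, $[n]=\{1,\dots,n\}$, and $4\le k\le n/2$. For a vector $x$, $\|x\|$ is always the $\ell_1$ norm. We write $x_{\le m}$ and $x_{>m}$ for the parts of $x$ with indices at most $m$ and greater than $m$, where $m$ need not be an integer. For a matrix $A$, $\|A\|$ is the largest norm of a column, so $\|Ax\|\le\|A\|\|x\|$.

We use the standard fact that, for $\tau\le1$, any subset of the unit sphere of a $K$-dimensional normed space contains a $\tau$-net of size at most $(3/\tau)^K$.

### 2.1 The Counting Bound

The following is the usual counting argument from coin weighing.

**Lemma 1.** *(a) If all sets of size at most $k$ are retrievable in an embedding into $\{0,\dots,q-1\}^d$, where $q\le k^{O(1)}$, then $d=\Omega(k\log n/\log k)$.*

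*(b) For $n\ge k^2$ there is a family of at most $n$ sets of size $k$ for which every binary embedding needs $d=\Omega(k\log n/\log k)$.*

*Proof.* A retrievable set $S$ of size $k$ is, for some $w$, the unique maximizer of $\langle w,\sum_{i\in S}a_i\rangle$ among sets of size $k$. Distinct retrievable sets of size $k$ therefore have distinct sums, and there are at most $(kq)^d$ of them.

In (a) this gives $d\ge k\log(n/k)/\log(kq)$. Halfspaces shatter $k$ of the points, so also $d\ge k-1$. Now use $k\log n/\log k=k+k\log(n/k)/\log k$.

For (b), let $d$ be the largest integer with $(2k)^{2d}\le\binom nk$. We may assume $d\ge1$. In a fixed binary embedding of dimension $d$, a random set of size $k$ is retrievable with probability at most $(2k)^{-d}<2^{-d}$. There are $2^{dn}$ embeddings. So, with positive probability, none of them retrieves all of $n$ independent random sets. ∎

### 2.2 The Null Space Formulation

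We identify an embedding with the matrix $A$ whose columns are $a_1,\dots,a_n$. Let
$$\mathcal C(S)=\{z\in\mathbb R^n: z_i\ge0\text{ for all }i\notin S\}.$$
We say that $A$ *certifies* $S$ if $Az\ne0$ for every nonzero $z\in\mathcal C(S)$. We call $A$ *$k$-neighborly* if it certifies every set of size at most $k$. Equivalently, every nonzero vector in $\ker A$ has more than $k$ negative entries. The next lemma is standard; compare [8].

**Lemma 2.** *If $A$ certifies $S$, then $S$ is retrievable. Moreover, the columns indexed by $S$ span a face of the convex hull of all columns, and every $x\ge0$ supported on $S$ is the only nonnegative solution of $Ax'=Ax$.*

*Proof.* Suppose no $w$ has $\langle w,a_i\rangle$ positive on $S$ and negative off $S$. By Gordan's theorem, $\ker A$ contains a nonzero $z$ that is nonpositive on $S$ and nonnegative off $S$, a contradiction. In the same way, Motzkin's transposition theorem gives a $w$ with $\langle w,a_i\rangle$ zero on $S$ and positive off $S$. Finally, $x'-x\in\mathcal C(S)\cap\ker A$. ∎

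Three rows are enough to handle one negative entry.

**Lemma 3.** *For $Q\ge2$, let $P$ have the columns $(1,t,t^2)^T/(3Q^2)$, $t\in[Q]$. Then $\|P\|\le1$, and $\|Pz\|\ge\|z\|/(9Q^4)$ for every $z$ with at most one negative entry.*

*Proof.* The first claim is clear. Let $x=3Q^2Pz$, and suppose $z_t\ge0$ for all $t\ne t_0$. Then
$$\sum_{t\ne t_0}z_t\le\sum_t(t-t_0)^2z_t\le Q^2\|x\|.$$
Also $|z_{t_0}|\le|x_1|+\sum_{t\ne t_0}z_t$. Hence $\|z\|\le3Q^2\|x\|$. ∎

### 2.3 From Integer Matrices to 0/1 Matrices

Writing polynomially large entries in binary multiplies the number of rows by a logarithm. If the columns are sparse, a constant factor is enough. The proof builds on the detecting matrices of Lindström [17], in the Fourier form of Bshouty [5]. Those constructions give a triangular system. We need a diagonal one, which we obtain from cosets of linear codes.

**Lemma 4.** *Fix a constant $C$. Let $E$ be an integer matrix with $m$ rows and at most $m^2$ columns. Suppose its entries have absolute value at most $m^C$ and each column has at most $m^{1/10}$ nonzero entries. Then there is a 0/1 matrix $B$ with $O(m)$ rows and $\ker B\subseteq\ker E$.*

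*Proof.* For bounded $m$ take the identity matrix, so assume that $m$ is large. Let $g=\lceil\sqrt m\rceil$, and assign each row independently to one of $g$ groups. The probability that some column has seven nonzero entries in one group is at most $m^2m^{7/10}g^{-6}<1$. Fix an assignment where this does not happen.

Cut the groups into at most $2g$ pieces of at most $g$ rows each. Every piece is a sum of six matrices with at most one nonzero entry per column. Expand the entries of these matrices in base $\lfloor g^{1/8}\rfloor$, keeping their signs. We obtain $O(g)$ matrices whose common kernel lies in $\ker E$. Each has at most $g$ rows, at most one nonzero entry per column, and entries of absolute value at most $g^{1/8}$. It remains to replace one such matrix $E'$ by $O(g)$ binary rows.

Let $r=\lceil\log 4g\rceil$ and $s=\lceil r/8\rceil$. Let $\Xi$ be the set of vectors in $\mathbb F_2^r$ with Hamming weight in $[0.5r,0.6r]$. Since $|\Xi|\ge(1/2-o(1))2^r\ge g$, we can label the rows of $E'$ by distinct elements of $\Xi$.

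For each $\alpha\in\Xi$, choose a linear code $C_\alpha\subseteq\mathbb F_2^r$ of dimension $s$ whose words are supported inside the support of $\alpha$ and whose nonzero words have weight greater than $0.1r$. The Gilbert–Varshamov bound [19] provides one, because $(1-h_2(0.2))/2>1/8$ for the binary entropy $h_2$.

Consider a column of $E'$ with entry $t$ in row $\alpha$. The dual code $C_\alpha^\perp$ has $2^s\ge|t|$ cosets. Let $U$ be a union of $|t|$ of them, and replace the column by
$$f(x)=\operatorname{sign}(t)\,(-1)^{\alpha\cdot x}\,\mathbf 1_U(x),\qquad x\in\mathbb F_2^r .$$
Zero columns are replaced by zero.

If $\beta\in\Xi$ and $\beta\ne\alpha$, then $\alpha+\beta\notin C_\alpha$. Otherwise $\beta$ would arise from $\alpha$ by deleting more than $0.1r$ ones, and its weight would be below $0.5r$. So $(-1)^{(\alpha+\beta)\cdot x}$ sums to zero on every coset of $C_\alpha^\perp$. Thus, for $\beta\in\Xi$,
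$$\sum_x(-1)^{\beta\cdot x}f(x)=\begin{cases}2^{r-s}\,t&\beta=\alpha,\\0&\beta\ne\alpha.\end{cases}$$
Every row of $E'$ is therefore a linear combination of the rows of the new matrix. The new entries lie in $\{-1,0,1\}$. Stacking the positive and negative parts gives $2^{r+1}=O(g)$ binary rows. ∎

### 2.4 Reducing the Number of Documents

We use the following result of Bshouty and Mazzawi. It is the rank-one case of [6, Theorem 1].

**Lemma 5.** *There is a 0/1 matrix $H$ with $n$ columns and $O(k\log n/\log k)$ rows in which every $2k$ columns are linearly independent over $\mathbb R$.*

It is therefore enough to confine a kernel vector to $2k$ coordinates. We do this by hashing, as in list-disjunct group testing [7, 12].

**Lemma 6.** *Let $Q\ge16$ be an integer and $D=\lfloor8\log n/\log Q\rfloor+1$. There are maps $h_1,\dots,h_D:[n]\to[kQ]$ with the following property. Given matrices $B_1,\dots,B_D$ with $kQ$ columns, form column $i$ of a matrix $A$ by stacking column $h_j(i)$ of each $B_j$ and column $i$ of $H$. If $|S|\le k$ and $B_j$ certifies $h_j(S)$ for at least $D/2$ values of $j$, then $A$ certifies $S$.*

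*Proof.* Call $i$ a *candidate* for $S$ if $h_j(i)\in h_j(S)$ for at least $D/2$ values of $j$. Choose the maps uniformly at random. Fix $S$ of size $k$ and condition on the values of the maps on $S$. The indices outside $S$ are candidates independently, each with probability at most $2^DQ^{-D/2}\le Q^{-D/4}$. Since $n^{2k}Q^{-Dk/4}<1$, we can fix maps for which every set of size $k$ has at most $2k$ candidates, its own elements included. The same then holds for smaller sets.

Let $z\in\mathcal C(S)\cap\ker A$, and suppose that $B_j$ certifies $h_j(S)$. The vector $\big(\sum_{i:h_j(i)=x}z_i\big)_x$ lies in $\mathcal C(h_j(S))\cap\ker B_j$, so it is zero. For $x\notin h_j(S)$ all terms of the sum are nonnegative, so they all vanish. Hence $z$ is supported on the candidates for $S$, and $Hz=0$ gives $z=0$. ∎

### 2.5 Two Random Matrices

The first matrix uses only slightly more rows than the sparsity.

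**Lemma 7.** *Let $0<\delta\le1$ and $0<\sigma\le(48NR^4)^{-1/\delta}$. There is an $R\times N$ matrix $G$ with $\|G\|\le1$ such that*
$$\|(Gy)_{\le r}\|\ge\sigma\|y\|$$
*whenever $y$ has at most $K$ nonzero entries and $r=\lceil(1+\delta)K\rceil\le R$.*

*Proof.* Take independent entries uniform in $[-1/R,1/R]$. A $K$-sparse unit vector $y$ has an entry of absolute value at least $1/R$. So each coordinate of $Gy$ independently lies in $[-2\sigma,2\sigma]$ with probability at most $2\sigma R^2$.

Take a $\sigma$-net of the $K$-sparse unit vectors. The probability that some point of the net has $\|(Gy)_{\le r}\|\le2\sigma$ is at most
$$(3N/\sigma)^K(2\sigma R^2)^{(1+\delta)K}\le(12NR^4\sigma^\delta)^K\le4^{-K}.$$
The sum over $K\ge1$ is less than 1. Passing from the net to all $K$-sparse unit vectors loses at most $\sigma$. ∎

The second matrix has sparse columns, and its conditioning improves when few supports are possible. Restricting the supports in this way is the idea of model-based compressed sensing [3, 13].

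**Lemma 8.** *Let $1\le\log N\le K\le N$ and $h\ge0$. Let $\mathcal F$ be a family of at most $2^{hK}$ subsets of $[N]$, each of size at most $K$. There is a matrix $G$ with $O(K)$ rows, $O(\log N)$ nonzero entries per column and $\|G\|\le1$ such that*
$$\|Gy\|\ge\Omega\big(2^{-h}/\log^2N\big)\|y\|$$
*for every $y$ supported on a member of $\mathcal F$.*

*Proof.* Let $K'=\lceil K/\log N\rceil$. The standard random construction gives a bipartite graph with $N$ left vertices, $O(K)$ right vertices and left degree $\Delta$, where $6\log N\le\Delta=O(\log N)$, in which every set $X$ of at most $K'$ left vertices has at least $\frac34\Delta|X|$ neighbors. Let $G_1$ be its adjacency matrix divided by $\Delta$. Berinde et al. [4] showed that expansion $(1-\epsilon)\Delta$ on such sets implies $\|G_1y\|\ge(1-2\epsilon)\|y\|$ for all $K'$-sparse $y$. Here $\epsilon=1/4$.

Let $y$ be a unit vector supported on a member of $\mathcal F$. Call $y$ *spread* if more than $1/5$ of its norm lies outside its $K'$ largest entries.

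**Case 1: $y$ is not spread.** Then $\|G_1y\|\ge\frac12\cdot\frac45-\frac15=\frac15$.

**Case 2: $y$ is spread.** Then $K'$ of its entries have absolute value at least $1/(5K)$, and their indices have at least $4K$ neighbors. Obtain $G_2$ by replacing the nonzero entries of $G_1$ with independent uniform values in $[-1/\Delta,1/\Delta]$.

Each of the $4K$ corresponding coordinates of $G_2y$ independently has absolute value at most $\tau/K$ with probability at most $5\Delta\tau$. If $\|G_2y\|\le2\tau$, at least $2K$ of them do. This has probability at most $2^{4K}(5\Delta\tau)^{2K}$. A union bound over $\tau$-nets of the spread unit vectors on all members of $\mathcal F$ gives $(1200\cdot2^h\Delta^2\tau)^K$, which is less than 1 for $\tau=2^{-h}/(2400\Delta^2)$. So some $G_2$ has $\|G_2y\|\ge\tau$ for all spread $y$.

Stack $G_1/2$ and $G_2/2$. ∎

## 3 Constructing Binary Embeddings

Our results are the following two theorems. By Lemma 2, they give the embeddings described in the introduction.

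**Theorem 1.** *There is a $k$-neighborly 0/1 matrix with $n$ columns and*
$$O\left(\frac{k\log n}{\log k}(\log\log k)^7\right)$$
*rows.*

**Theorem 2.** *For every family of $M$ subsets of $[n]$, each of size at most $k$, there is a 0/1 matrix that certifies all of them and has*
$$O\left(\frac{k\log n}{\log k}+(\log\log k)^7\log M\right)$$
*rows.*

For bounded $k$, both follow from Lemma 6 with $Q=16$ and identity matrices $B_j$. From now on $k$ is sufficiently large.

**Proof of Theorem 1.** Let $\lambda$ be the largest power of two not exceeding $\log k/(\log\log k)^5$, and let $b=\log\lambda$. Then $b=\Theta(\log\log k)$ and $b^5\lambda\le\log k$.

Suppose we have the integer matrix of Lemma 9 below, padded with zero rows so that it has at least $k$ rows. Lemma 4 turns it into a $k$-neighborly 0/1 matrix with $k2^\lambda$ columns and $O(b^2k)$ rows. Use that matrix as every $B_j$ in Lemma 6, with $Q=2^\lambda$. The result is $k$-neighborly and has
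$$O\left(b^2k\,\frac{\log n}{\lambda}+\frac{k\log n}{\log k}\right)$$
rows, as required. The theorem thus reduces to the next lemma.

**Lemma 9.** *There is a $k$-neighborly integer matrix with $k2^\lambda$ columns, $O(b^2k)$ rows, $O(\log^4k)$ nonzero entries per column, and entries of absolute value $k^{O(1)}$.*

*Proof.* We begin with vectors that have at most $\lambda$ negative entries. For these we build matrices whose output is concentrated on a prefix of length proportional to the number of negative entries. Let
$$R=82b\lambda\le\lambda^2,\qquad\varepsilon_L=2^{-12b(L+b)}.$$

**Lemma 10.** *For each $L\in\{1,2,4,\dots,\lambda\}$ there are an $R\times2^L$ matrix $A_L$ with $\|A_L\|\le1$ and a number $2^{-O(b^4L)}\le\gamma_L\le1$ with the following property. If $1\le\ell\le\lambda$ and $z$ has at most $\ell$ negative entries, then*
$$\|A_Lz\|\ge\gamma_L\|z\|\qquad\text{and}\qquad\|(A_Lz)_{>82b\ell}\|\le\varepsilon_L\|A_Lz\|.$$

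*Proof.* Put $\delta=1/b$, $c_1=0$ and $c_{2L}=(1+\delta)^2(c_L+11)$. There are $b$ doublings, so $c_L\le11e^2b\le82b$. We prove the lemma by induction, with $82b\ell$ replaced by the smaller number
$$m_L(\ell)=3+c_L(\ell-1).$$
For $L=1$, take the identity matrix padded with zero rows, and $\gamma_1=1$.

Suppose that $A=A_L$ is given, and write $\gamma,\varepsilon,c$ for $\gamma_L,\varepsilon_L,c_L$. Divide $z\in\mathbb R^{2^{2L}}$ into $2^L$ blocks $z^u$ of length $2^L$. Let $\bar z$ be the vector of block sums. Define
$$Fz=\tfrac12\Big(A\bar z,\ \big(\varepsilon\gamma\,Az^u\big)_u\Big).$$
Then $\|F\|\le1$, and $Fz$ has $N\le2^{L+1}\lambda^2$ coordinates.

Apply Lemma 7 with $R-3$ rows and $\sigma=2^{-11b(L+b)}$ to get a matrix $G$. Let $W$ be the diagonal matrix with entries $j^{-\beta}$, $j\in[R-3]$, where
$$\beta=b\log\frac{2}{\sigma\varepsilon_{2L}}=O\big(b^2(L+b)\big).$$
Let $P$ be the matrix of Lemma 3 for $Q=2^{2L}$, and let $\eta=\varepsilon_{2L}/(9Q^4)$. Set
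$$A_{2L}=\frac12\begin{pmatrix}P\\ \eta\,WGF\end{pmatrix},\qquad\gamma_{2L}=\frac{\eta R^{-\beta}\sigma\varepsilon\gamma^2}{8}.$$
Clearly $\|A_{2L}\|\le1$. Since $m_{2L}(\ell)$ increases with $\ell$, two cases suffice.

**Case 1: $z$ has at most one negative entry.** Lemma 3 gives $\|A_{2L}z\|\ge\|z\|/(18Q^4)\ge\gamma_{2L}\|z\|$. The coordinates after the third have total norm at most $\eta\|z\|/2\le\varepsilon_{2L}\|A_{2L}z\|$.

**Case 2: $z$ has exactly $\ell$ negative entries, where $2\le\ell\le\lambda$.** Let $y=Fz$. The induction hypothesis, applied to every block, gives
$$\|y\|\ge\tfrac12\varepsilon\gamma^2\|z\|.\tag{1}$$

Let $\ell_u$ be the number of negative entries of $z^u$, and let $p$ be the number of blocks with $\ell_u>0$. Then $\bar z$ has at most $p$ negative entries. Let $\Phi$ consist of the first $m_L(p)$ coordinates of the part $A\bar z$ of $y$, together with the first $m_L(\ell_u)$ coordinates of each part $Az^u$ with $\ell_u>0$. Then
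$$|\Phi|\le c(\ell-1)+3(p+1)\le(c+9)(\ell-1).$$

By induction, the remaining coordinates of these $p+1$ parts have total norm at most $\varepsilon\|y\|$. A block with $\ell_u=0$ has $\|z^u\|=\bar z_u$. So all such blocks together contribute at most
$$\tfrac12\varepsilon\gamma\|\bar z\|\le\tfrac12\varepsilon\|A\bar z\|\le\varepsilon\|y\|.$$
Hence the part of $y$ outside $\Phi$ has norm at most $2\varepsilon\|y\|$.

Let $r=\lceil(1+\delta)|\Phi|\rceil$. Then $(1+\delta)r\le c_{2L}(\ell-1)\le R-3$. Lemma 7 and $8\varepsilon\le\sigma$ give
$$\|(Gy)_{\le r}\|\ge\big(\sigma(1-2\varepsilon)-2\varepsilon\big)\|y\|\ge\tfrac12\sigma\|y\|,$$
and so
$$\|WGy\|\ge\tfrac12r^{-\beta}\sigma\|y\|.\tag{2}$$
Since $(1+\delta)^b\ge2$,
$$\|(WGy)_{>(1+\delta)r}\|\le(1+\delta)^{-\beta}r^{-\beta}\|y\|\le\varepsilon_{2L}\|WGy\|.$$
This is the required bound on the coordinates of $A_{2L}z$ beyond $m_{2L}(\ell)$. Inequalities (1) and (2) give $\|A_{2L}z\|\ge\gamma_{2L}\|z\|$.

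It remains to estimate $\gamma_L$. We have
$$\frac{\log(1/\gamma_{2L})}{2L}=\frac{\log(1/\gamma_L)}{L}+O\left(b^3+\frac{b^4}{L}\right).$$
Summing over at most $b$ doublings gives $\log(1/\gamma_L)=O(b^4L)$. This proves Lemma 10. ∎

We return to Lemma 9. We will cut a vector with $k$ negative entries into pieces to which Lemma 10 applies. The cut depends on the vector, so the matrix must measure every possible piece. Rapidly decreasing weights will make the unused pieces negligible.

**Windows.** Identify the $k2^\lambda$ columns with the leaves of $k$ complete binary trees of depth $\lambda$. For a vector $z$ and a node $v$, let $z(v)$ be the sum of $z$ over the leaves below $v$. A node counts as its own ancestor and descendant.

A *dyadic interval* is $I=[s,s+L]\subseteq[0,\lambda]$, where $L=|I|$ is a power of two that divides $s$. List these intervals as $I_1,\dots,I_T$, $T=2\lambda-1$, by increasing left endpoint, breaking ties by decreasing length.

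A *window* of length $L$ is a pair $X=(v,[s,s+L])$, where the interval is dyadic and $v$ is a node of depth $s$. Its vector $z^X\in\mathbb R^{2^L}$ lists the values $z(u)$ over the descendants $u$ of $v$ at depth $s+L$. There are at most $k2^\lambda$ windows of each length.

Let $z$ have at most $k$ negative entries. Choose a set $S$ of at most $2k$ leaves that contains all the negative entries and meets every tree. A node is *active* if it is an ancestor of a leaf in $S$. A window $(v,I)$ is active if $v$ is. The *load* $\ell(X)$ is the number of active nodes among those that index $z^X$. Thus $z^X$ has at most $\ell(X)$ negative entries. A window is *heavy* if its load exceeds $\lambda$.

Define the *visited* windows recursively:

- The $k$ windows with interval $[0,\lambda]$ are visited.
- Suppose $(v,I)$ is visited and heavy, and let $I',I''$ be the left and right halves of $I$. Then $(v,I')$ is visited. So is $(u,I'')$, for each active descendant $u$ of $v$ whose depth is the midpoint of $I$.

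A visited window that is not heavy is *terminal*. A window of length 1 is never heavy.

**Counting the visited windows.** Over the active windows of a fixed length, the sum of $\ell(X)-1$ telescopes to $|S|-k\le k$. So there are at most $k/\lambda$ heavy windows of that length, and their total load is at most $2k$. A heavy window of load $\ell$ produces windows of total load at most $2\ell$. Hence the visited windows of each length have total load at most $4k$.

Give every window of length $L$ its own $R$ coordinates. This makes at most $k^3$ coordinates. Let $\Phi_L$ contain the first $82b\ell(X)$ coordinates of each terminal window $X$ of length $L$, and all $R$ coordinates of each visited heavy window of length $L$. Then
$$|\Phi_L|\le K:=328bk.$$

As $S$ varies, $\Phi_L$ takes only $2^{O(kL)}$ values. To see this for $L<\lambda$, first choose the visited heavy windows of length $2L$. There are at most $(e\lambda2^\lambda)^{k/\lambda}\le2^{2k}$ choices. They leave at most $k2^L$ windows of length $L$ that can be visited. The visited ones, counted with their loads, form a multiset of size at most $4k$. This can be chosen in at most
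$$\binom{k2^L+4k}{4k}=2^{O(kL)}$$
ways. For $L=\lambda$ only the last step is needed.

Apply Lemma 8 to the family of all possible sets $\Phi_L$, with $N=k^3$ and $h=O(L)$. We get a matrix $G_L$, independent of $z$, with $O(bk)$ rows, $O(\log k)$ nonzero entries per column and $\|G_L\|\le1$. For every $y$ supported on a possible $\Phi_L$, it satisfies
$$\|G_Ly\|\ge\sigma_L\|y\|,\qquad\sigma_L=2^{-C(L+b)},\tag{3}$$
where $C$ is an absolute constant. Since $b$ is large, $\varepsilon_L\le\sigma_L/4$.

**Bounding the unvisited windows.** Let $\mu_j$ be the sum of $\|z^X\|$ over the terminal windows with interval $I_j$. We claim that, for every $i$,
$$\sum_{X=(v,I_i)\text{ not visited}}\|z^X\|\le2\sum_{j<i}\mu_j,\tag{4}$$
and that
$$\|z\|\le2\sum_{j\le T}\mu_j.\tag{5}$$

Say that $(v',J)$ *contains* $(v,I)$ if $J\supseteq I$ and $v'$ is an ancestor of $v$. The windows containing an active window $X$ form a chain of active windows, the longest of which is visited. If a member other than $X$ is visited and heavy, then the next shorter member is visited. Therefore every active window is either visited or strictly contained in a terminal window.

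Consider first the active unvisited windows with interval $I_i$. Each is strictly contained in a terminal window $Y$, whose interval precedes $I_i$. The entries of all those contained in the same $Y$ are sums over disjoint sets of entries of $z^Y$. So these windows contribute at most $\sum_{j<i}\mu_j$ to (4).

Next consider the inactive windows with interval $I_i=[s,s+L]$. The vector $z$ is nonnegative below every inactive node. Their contribution therefore equals $\sum z(u)$, taken over the inactive nodes $u$ of depth at most $s$ whose parent is active. For such a node $u$, the window of length 1 at its parent is contained in a terminal window $Y$, possibly itself. The interval of $Y$ starts before $s$, so it precedes $I_i$. Also $z(u)$ is a sum of entries of $z^Y$, and different nodes $u$ use disjoint entries. So this contribution is at most $\sum_{j<i}\mu_j$ as well, which proves (4).

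The same argument with $s=\lambda$ bounds the sum of $z$ over the inactive leaves by $\sum_j\mu_j$. For an active leaf, the window of length 1 at its parent is contained in a terminal window $Y$ whose interval ends at $\lambda$. The value of the leaf is then an entry of $z^Y$. This proves (5).

**The matrix.** Define the weights
$$\rho_1=1,\qquad\rho_{j+1}=\rho_j\,\sigma_{|I_j|}\,\gamma_{|I_j|}/16 .$$
For a window $X=(v,I_j)$ of length $L$, let $y^X=\rho_jA_Lz^X$. Let $y_L$ be the concatenation of the $y^X$ over all windows of length $L$, padded with zeros to length $k^3$. Define the matrix $E$ by
$$Ez=\big(G_Ly_L\big)_{L=1,2,4,\dots,\lambda}.$$
This definition does not depend on $S$. The matrix has $O(b^2k)$ rows. A leaf affects one window for each interval, so $\|E\|\le\sum_j\rho_j\le2$. For the same reason, the largest number $\kappa$ of nonzero entries in a column is $O(TR\log k)=O(\log^4k)$.

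Let $V_L$ and $U_L$ be the sums of $\|y^X\|$ over the visited and the unvisited windows of length $L$, respectively. By Lemma 10, the part of $y_L$ on $\Phi_L$ has norm at least $(1-\varepsilon_L)V_L$. The rest has norm at most $\varepsilon_LV_L+U_L$. By (3),
$$\|G_Ly_L\|\ge\tfrac12\sigma_LV_L-U_L.$$
Lemma 10 and (4) give
$$V_L\ge\gamma_L\sum_{j:|I_j|=L}\rho_j\mu_j,\qquad U_L\le2\sum_{i:|I_i|=L}\rho_i\sum_{j<i}\mu_j .$$
Sum over $L$, and use $\sum_{i>j}\rho_i\le2\rho_{j+1}$ and (5):
$$\|Ez\|\ge\sum_{j=1}^T\mu_j\Big(8\rho_{j+1}-2\sum_{i=j+1}^T\rho_i\Big)\ge4\rho_{T+1}\sum_{j=1}^T\mu_j\ge2\rho_{T+1}\|z\|.$$
Since $\sum_j|I_j|=(b+1)\lambda$,
$$\log(1/\rho_{T+1})=\sum_jO\big(b^4|I_j|\big)=O(b^5\lambda)=O(\log k).$$

Finally, multiply $E$ by $\kappa/\rho_{T+1}$ and round each entry to the nearest integer. Zero entries stay zero, and all entries have absolute value $k^{O(1)}$. Before rounding, the image of $z$ has norm at least $2\kappa\|z\|$. Rounding changes it by at most $\kappa\|z\|/2$. So no nonzero vector with at most $k$ negative entries lies in the kernel of the rounded matrix. Lemma 9 follows, and with it Theorem 1. ∎

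**Proof of Theorem 2.** Take the maps of Lemma 6 with $Q=k$, so that $D=O(\log n/\log k)$. Let
$$k'=\min\Big\{k,\ \big\lceil\sqrt k+(\log M)/D\big\rceil\Big\}.$$
We define a random 0/1 matrix $B$ with $k^2$ columns by stacking two parts.

The first part is a $k'$-neighborly matrix from Theorem 1. As $k'\ge\sqrt k$, it has $O(k'(\log\log k)^7)$ rows.

The second part is modelled on invertible Bloom lookup tables [9] and is analysed through stopping sets [11]. Choose independent uniformly random maps $\phi_1,\dots,\phi_4:[k^2]\to[14k]$, and call their fibers *buckets*. For each bucket take three rows, whose column $t$ is $(1,t,t^2)^T$ if $t$ lies in the bucket and zero otherwise. This integer matrix has $168k$ rows, twelve nonzero entries per column, and entries at most $k^4$. Replace it by $O(k)$ binary rows using Lemma 4.

Fix $S'\subseteq[k^2]$ with $|S'|\le k$, and suppose that $B$ does not certify $S'$. Take a nonzero $z\in\mathcal C(S')\cap\ker B$, and let $U\subseteq S'$ be the set of its negative coordinates. The first part of $B$ forces $|U|>k'$. No bucket contains exactly one element of $U$, since Lemma 3 would then make $z$ vanish on that bucket.

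For a fixed set $U$ of size $u$, reveal the values of one map in order. If no element of $U$ is alone in its bucket, then at least $u/2$ elements fall into an already occupied bucket. This has probability at most $2^u(u/14k)^{u/2}$. Hence
$$\Pr[B\text{ does not certify }S']\le\sum_{u=k'+1}^{k}\left(\frac{ek}{u}\right)^u16^u\left(\frac{u}{14k}\right)^{2u}\le\sum_{u>k'}4^{-u}\le4^{-k'}.$$

Use independent copies of $B$ as $B_1,\dots,B_D$ in Lemma 6. If $k'=k$, no copy ever fails. Otherwise, for each set $S$ in the family, the probability that more than $D/2$ of the $B_j$ fail to certify $h_j(S)$ is at most
$$2^D4^{-k'D/2}=2^{-(k'-1)D}<1/M.$$
So some choice of $B_1,\dots,B_D$ gives a matrix that certifies the whole family. Its number of rows is
$$O\left(Dk+Dk'(\log\log k)^7+\frac{k\log n}{\log k}\right)=O\left(\frac{k\log n}{\log k}+(\log\log k)^7\log M\right).\qquad∎$$
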